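\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{enumerate}
\usepackage{hyperref}
\hypersetup{colorlinks=true,allcolors=blue}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\CC}{\mathcal{C}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hQ}{\widehat{Q}}

\begin{document}

\title{Widths of quasi-copulas and coherence of imprecise copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we replace denseness in the coherence theorem of Ko\v{s}ir, Perrone and Stopar by a weaker condition on an invariant that we call the width of a discrete quasi-copula. Copulas have width one, and dense alternating sign matrices (ASMs) have width at most two. We prove that a discrete imprecise copula whose bounds have widths $p$ and $q$ is coherent if $1/p+1/q\ge 1$, and avoids sure loss if $\min\{p,q\}\le 2$. For every other pair of widths the respective conclusion fails for some pair of ASMs. On the full domain, we prove that an imprecise copula is coherent whenever one of its bounds is a copula. We also extend every ASM imprecise copula, dense or not, to the full domain in a way that preserves self-duality, avoidance of sure loss and coherence. Finally, we lower the smallest known order of an ASM imprecise copula with sure loss from $17$ to $9$, and we give an ASM imprecise copula that avoids sure loss but contains no permutation matrix.
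\end{abstract}

\maketitle

\section{Introduction}

In Walley's theory of imprecise probability \cite{Walley}, a distribution that is only partly known is described by lower and upper bounds. For two random variables such bounds form a bivariate $p$-box \cite{PVMM}, and partial knowledge of their dependence is modeled by an \emph{imprecise copula} \cite{MMPV}. This is a pair $(P,Q)$ of bivariate quasi-copulas subject to four inequalities on every rectangle.

\smallskip
Such a pair \emph{avoids sure loss} if some copula lies between $P$ and $Q$, and it is \emph{coherent} if $P$ and $Q$ are the envelopes of the copulas between them. Omladi\v{c} and Stopar \cite{OS}, building on the defect transformations of Dibala et al.\ \cite{DSMK}, showed that the four inequalities imply neither property. They characterized both properties by inequalities that range over all finite unions of rectangles; see \cite{KKMOSS} for generalizations. It is therefore of interest to know for which bounds the inequalities on single rectangles already suffice.

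This question has been studied on finite grids, where quasi-copulas of minimal range correspond to alternating sign matrices (ASMs) \cite{AST}. Ko\v{s}ir and Perrone \cite{KP} proved coherence for explicit families of self-dual pairs of ASMs, one dense and one not. The work closest to ours is that of Ko\v{s}ir, Perrone and Stopar \cite{KPS}. Their Theorem 4.1 states that an imprecise copula is coherent if both bounds correspond to dense ASMs, and their Theorem 6.4 extends one family of dense self-dual pairs to self-dual pairs on the full domain. They also found ASM imprecise copulas with sure loss in every order $n\ge 17$. They asked whether smaller orders occur, and whether an ASM imprecise copula that avoids sure loss contains a permutation matrix.

Our main objective is to strengthen their coherence theorem. We cover the horizontal lines of the grid, or the vertical ones, by as few classes as possible so that the quasi-copula is $2$-increasing on each class. The number of classes is its \emph{width}. We prove that a discrete imprecise copula with bounds of widths $p$ and $q$ is coherent if
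\[
\frac1p+\frac1q\ge 1,
\]
and that it avoids sure loss if $\min\{p,q\}\le2$ (Theorem \ref{thm:main}). Minimal range is not assumed. An ASM has width at most two as soon as it is dense in one of the two directions, so \cite[Thm. 4.1]{KPS} is a special case. If one bound is a copula, the theorem puts no restriction on the other, and this case also holds on the full domain (Theorem \ref{thm:copula}). As conditions on $p$ and $q$, both hypotheses are best possible, even for ASMs (Theorem \ref{thm:sharp}).

We then remove denseness from the extension theorem. Every ASM imprecise copula has an explicit full-domain extension which is self-dual, avoids sure loss, or is coherent exactly when the discrete pair has the same property (Theorem \ref{thm:extension}). We also answer the two questions above: sure loss occurs in every order $n\ge9$, and a permutation matrix need not exist. We do not determine whether $9$ is the least order with sure loss.

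\smallskip
Section \ref{sec:prelim} fixes notation and lists the results we use. Section \ref{sec:width} introduces the width and our construction of copulas, and Section \ref{sec:coherent} derives the coherence theorems. Extensions to the full domain are treated in Section \ref{sec:ext}. Section \ref{sec:sharp} shows that the conditions on the widths are sharp, and Section \ref{sec:questions} answers the two questions. We close with some open problems.

\section{Preliminaries}\label{sec:prelim}

Let $n$ be a positive integer and $L_n=\{0,1,\ldots,n\}$. We write $D$ for either $L_n$ (the \emph{discrete} case, of \emph{order} $n$) or $[0,n]$ (the \emph{full-domain} case). Dividing arguments and values by $n$ gives the usual normalization. As in a matrix, the first coordinate points down and the second to the right. Increasing means nondecreasing.

A rectangle $R=[x,x']\times[y,y']$, possibly degenerate, has \emph{main corners} $(x,y)$, $(x',y')$ and \emph{opposite corners} $(x,y')$, $(x',y)$. Its volume with respect to a function $F$ is
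\[
V_F(R)=F(x,y)+F(x',y')-F(x,y')-F(x',y).
\]
A function $F:D^2\to[0,n]$ is a \emph{quasi-copula} if
\begin{enumerate}
\item[(Q1)] $F(x,0)=F(0,x)=0$ and $F(x,n)=F(n,x)=x$ for all $x\in D$;
\item[(Q2)] $F$ is increasing and $1$-Lipschitz in each variable.
\end{enumerate}
Then every rectangle with a side on the boundary of $D^2$ has nonnegative volume. A \emph{copula} is a function that satisfies (Q1) and gives nonnegative volume to all rectangles. Every copula is a quasi-copula, and every quasi-copula lies between the copulas $W(x,y)=\max\{0,x+y-n\}$ and $M(x,y)=\min\{x,y\}$.

The squares $R_{ij}=[i-1,i]\times[j-1,j]$, $1\le i,j\le n$, are called \emph{cells}. A discrete quasi-copula $F$ is determined by the matrix $A(F)=[V_F(R_{ij})]$. It has minimal range, that is, integer values, if and only if $A(F)$ is an \emph{ASM}: a matrix over $\{-1,0,1\}$ in which the nonzero entries of each row and column alternate in sign and add up to $1$ \cite{AST}. We then call $F$ an \emph{ASM quasi-copula}, and a \emph{permutation copula} if $A(F)$ is a permutation matrix. A row or column is \emph{dense} if its nonzero entries are consecutive, and an ASM is dense if all its rows and columns are.

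\begin{definition}
A pair $(P,Q)$ of quasi-copulas on $D^2$ is an \emph{imprecise copula} if, for all $x\le x'$ and $y\le y'$ in $D$,
\begin{align*}
Q(x,y)+P(x',y')&\ge P(x,y')+P(x',y), & Q(x,y)+Q(x',y')&\ge Q(x,y')+P(x',y),\\
P(x,y)+Q(x',y')&\ge P(x,y')+P(x',y), & Q(x,y)+Q(x',y')&\ge P(x,y')+Q(x',y).
\end{align*}
It is an \emph{ASM imprecise copula} if $P$ and $Q$ are ASM quasi-copulas. Let $\CC(P,Q)$ be the set of copulas $C$ on $D^2$ with $P\le C\le Q$. The pair \emph{avoids sure loss} if $\CC(P,Q)\ne\emptyset$. It is \emph{coherent} if moreover $P=\inf\CC(P,Q)$ and $Q=\sup\CC(P,Q)$ pointwise.
\end{definition}

The \emph{main} and \emph{opposite defect transformations} of \cite{DSMK} can be written as
\begin{equation}\label{eq:defects}
\begin{aligned}
F_M(x,y)&=\max\{F(x,v)+F(u,y)-F(u,v):\ u,v\in D,\ (u-x)(v-y)\ge0\},\\
F_O(x,y)&=\min\{F(x,v)+F(u,y)-F(u,v):\ u,v\in D,\ (u-x)(v-y)\le0\}.
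\end{aligned}
\end{equation}
Thus $F(z)-F_M(z)$ is the least volume of a rectangle with main corner $z$, and $F_O(z)-F(z)$ is the least volume of a rectangle with opposite corner $z$. An imprecise copula is \emph{self-dual} if $P_M=Q$ and $Q_O=P$. We use the following known facts, which hold for both choices of $D$ (see \cite[\S3]{OS}).

\begin{proposition}\label{prop:known}
Let $F$, $P$ and $Q$ be quasi-copulas on $D^2$.
\begin{enumerate}[(a)]
\item $F_M$ and $F_O$ are quasi-copulas, and $F_O\le F\le F_M$ \cite[Thm. 4.3]{DSMK}.
\item $(P,Q)$ is an imprecise copula if and only if $P_M\le Q$ and $P\le Q_O$ \cite[Thm. 5.2]{DSMK}.
\item $(F,F_M)$ and $(F_O,F)$ are imprecise copulas \cite[Thm. 7]{OS}.
\end{enumerate}
\end{proposition}

By (a) and \eqref{eq:defects}, both transformations preserve the class of ASM quasi-copulas, as observed in \cite[Thm. 3.3]{KPS}.

Two symmetries will be used throughout. Transposition preserves all the notions above. The \emph{flip} $F^\sigma(x,y)=x-F(x,n-y)$ reverses the pointwise order and gives to the mirror image of a rectangle $R$ the volume $V_F(R)$. Since mirroring exchanges main and opposite corners, $(F^\sigma)_M=(F_O)^\sigma$. Hence $(Q^\sigma,P^\sigma)$ is an imprecise copula whenever $(P,Q)$ is, and the copulas it contains are the flips of those in $\CC(P,Q)$.

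\section{Chains of sections and the width of a quasi-copula}\label{sec:width}

For functions $f,g$ on $D$ we write $f\preceq g$ if $g-f$ is increasing. The \emph{section} $F(x,\cdot)$ of a quasi-copula $F$ is denoted by $F[x]$.

\begin{definition}
A set $K\subseteq D$ is an \emph{$F$-chain} if $F[x]\preceq F[x']$ for all $x<x'$ in $K$. If $F$ is discrete, its \emph{row width} is the least number of $F$-chains that cover $L_n$, and its \emph{column width} is the row width of its transpose. The \emph{width} $w(F)$ is the smaller of these two numbers.
\end{definition}

Equivalently, $K$ is an $F$-chain if every rectangle $[x,x']\times[y,y']$ with $x,x'\in K$ has nonnegative volume. So $0$ and $n$ can be added to any chain, and the flip preserves chains and widths. Also, $F$ is a copula if and only if $D$ is an $F$-chain. In the discrete case this means $w(F)=1$.

For an ASM quasi-copula put
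\[
T_i(F)=\{j:\ F(i,j)-F(i,j-1)=1\},
\]
the set of columns of $A(F)$ whose first $i$ entries add up to $1$. These sets are the rows of the monotone triangle of $A(F)$, and $F[i]\preceq F[i']$ if and only if $T_i(F)\subseteq T_{i'}(F)$.

\begin{proposition}\label{prop:two}
A discrete quasi-copula $F$ has width at most two if $A(F)$ or its transpose satisfies one of the following conditions:
\begin{enumerate}[(i)]
\item any two consecutive entries of a column have a nonnegative sum;
\item all negative entries lie in one row.
\end{enumerate}
Condition (i) holds for every ASM with dense columns.
\end{proposition}

\begin{proof}
Under (i) we have $F[i]\preceq F[i+2]$ for all $i$, so the even and the odd elements of $L_n$ form two chains. If the negative entries lie in row $i$, then $\{0,\ldots,i-1\}$ and $\{i,\ldots,n\}$ are chains. In a dense column of an ASM, both neighbors of an entry $-1$ equal $1$.
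\end{proof}

\begin{example}\label{ex:G}
Consider the symmetric ASMs
\[
\begin{pmatrix}
0&0&0&1&0\\
0&1&0&-1&1\\
0&0&1&0&0\\
1&-1&0&1&0\\
0&1&0&0&0
\end{pmatrix}
\qquad\text{and}\qquad
G_p=\begin{pmatrix}0&I_m&0\\ I_m&-I_m&I_m\\ 0&I_m&0\end{pmatrix},
\]
where $p\ge2$ and $I_m$ is the identity matrix of order $m=p-1$. The first satisfies neither condition of Proposition \ref{prop:two}. It still has width two, because $T_1=\{4\}\subseteq T_4=\{1,3,4,5\}$ and $T_2=\{2,5\}\subseteq T_3=\{2,3,5\}$.

For $G_p$, the sets $\{0,\ldots,m\}$ and $\{2m,\ldots,3m\}$ are chains, while $i+1\in T_i\setminus T_{i'}$ whenever $m\le i<i'\le2m$. So the row width and the column width of $G_p$ both equal $p$.
\end{example}

We will build copulas by keeping some sections of $P$ and moving the other sections into the $\preceq$-intervals between them. Let $a\preceq b$ be continuous functions on $D$, and put
\[
\kappa(y,v)=\begin{cases}a(y)-a(v),& v\le y,\\ b(y)-b(v),& v\ge y.\end{cases}
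\]
For a continuous function $f$ on $D$ define
\[
\Phi f(y)=\max_{v\in D}\,\bigl(f(v)+\kappa(y,v)\bigr),\qquad
\Psi f(y)=\min_{v\in D}\,\bigl(f(v)-\kappa(v,y)\bigr).
\]
These operators are akin to Skorokhod's reflection map. Part (b) of the next lemma is an instance of Topkis's principle that maximizing over one variable preserves supermodularity \cite{Topkis}. We include the proof.

\begin{lemma}\label{lem:projection}
Let $f$ and $g$ be continuous functions on $D$. Then $\Psi f\le f\le\Phi f$, and
\begin{enumerate}[(a)]
\item $a\preceq\Phi f\preceq b$ and $a\preceq\Psi f\preceq b$;
\item if $f\preceq g$, then $\Phi f\preceq\Phi g$ and $\Psi f\preceq\Psi g$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim follows by taking $v=y$. Since $\kappa(y,v)-\kappa(v,y)=(a+b)(y)-(a+b)(v)$, we have $\Psi f=a+b-\Phi(a+b-f)$. It thus suffices to prove (a) and (b) for $\Phi$.

The function $\kappa(\cdot,v)$ has the increments of $b$ to the left of $v$ and those of $a$ to the right of $v$. Hence $\kappa(\cdot,v)-a$ is increasing and $\kappa(\cdot,v)-b$ is decreasing. Both properties survive adding the constant $f(v)$ and maximizing over $v$. This proves (a).

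With the increasing function $e=b-a$ we can write $\kappa(y,v)=a(y)-a(v)-\max\{0,e(v)-e(y)\}$. The convexity of $t\mapsto\max\{0,t\}$ therefore gives
\begin{equation}\label{eq:super}
\kappa(y',v)+\kappa(y,v')\le\kappa(y,v)+\kappa(y',v')\qquad\text{for } y\le y',\ v\le v'.
\end{equation}
Let $f\preceq g$ and $y\le y'$, and choose $v,v'$ such that
\[
\Phi f(y')+\Phi g(y)=f(v)+\kappa(y',v)+g(v')+\kappa(y,v').
\]
If $v\le v'$, then by \eqref{eq:super} this is at most $f(v)+\kappa(y,v)+g(v')+\kappa(y',v')$. If $v>v'$, then $f(v)+g(v')\le f(v')+g(v)$, so it is at most $f(v')+\kappa(y,v')+g(v)+\kappa(y',v)$. Both bounds are at most $\Phi f(y)+\Phi g(y')$, which proves (b).
\end{proof}

The \emph{gaps} of a finite set $K=\{0=x_0<x_1<\cdots<x_m=n\}\subseteq D$ are the sets $\{x\in D: x_{k-1}<x<x_k\}$, $1\le k\le m$.

\begin{theorem}\label{thm:gluing}
Let $(P,Q)$ be an imprecise copula on $D^2$, and let $K$ be a finite $P$-chain that contains $0$ and $n$. Suppose that each gap of $K$ is a $P$-chain or a $Q$-chain. Then there is $C\in\CC(P,Q)$ with $C[x]=P[x]$ for all $x\in K$. If $(P,Q)$ is an ASM imprecise copula, then $C$ can be chosen to be a permutation copula.
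\end{theorem}

\begin{proof}
Put $C[x]=P[x]$ for $x\in K$. Consider the gap between $x_{k-1}$ and $x_k$, and define $\kappa$, $\Phi$, $\Psi$ from $a=P[x_{k-1}]$ and $b=P[x_k]$. If the gap is a $P$-chain, put $C[x]=\Phi(P[x])$ for all $x$ in it. Otherwise put $C[x]=\Psi(Q[x])$ for all $x$ in it.

Let $x$ be in the gap and $y,v\in D$. In \eqref{eq:defects} take $u=x_{k-1}$ if $v\le y$, and $u=x_k$ if $v\ge y$. This gives
\[
P(x,v)+\kappa(y,v)\le P_M(x,y)\le Q(x,y).
\]
As $y$ and $v$ are arbitrary, we obtain both $\Phi(P[x])\le Q[x]$ and $P[x]\le\Psi(Q[x])$. Together with $P[x]\le\Phi(P[x])$ and $\Psi(Q[x])\le Q[x]$, this shows that $P\le C\le Q$. In particular, $C$ satisfies (Q1).

By Lemma \ref{lem:projection}, $C[x_{k-1}]\preceq C[x]\preceq C[x']\preceq C[x_k]$ for all $x\le x'$ in the gap. Since $K$ is a $P$-chain and $\preceq$ is transitive, $C[x]\preceq C[x']$ for all $x\le x'$ in $D$. Hence $C$ is a copula. If $D=L_n$ and $P,Q$ take integer values, then so does $C$.
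\end{proof}

\section{Imprecise copulas with bounds of small width are always coherent}\label{sec:coherent}

We first apply Theorem \ref{thm:gluing} with a single interior section.

\begin{theorem}\label{thm:copula}
Let $(P,Q)$ be a discrete or full-domain imprecise copula, and suppose that $P$ or $Q$ is a copula. Then each section of either bound is the corresponding section of some copula in $\CC(P,Q)$. In particular, $(P,Q)$ is coherent.
\end{theorem}

\begin{proof}
After a flip we may assume that $Q$ is a copula. Then $Q\in\CC(P,Q)$, which settles the upper bound. For $x\in D$, the set $\{0,x,n\}$ is a $P$-chain and its gaps are $Q$-chains. Theorem \ref{thm:gluing} yields $C\in\CC(P,Q)$ with $C[x]=P[x]$.
\end{proof}

For $Q=M$ we recover the result of Nelsen and \'Ubeda-Flores \cite{NU} that every bivariate quasi-copula is an infimum of copulas. The main theorem of the paper is the following.

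\begin{theorem}\label{thm:main}
Let $(P,Q)$ be a discrete imprecise copula, and let $p=w(P)$ and $q=w(Q)$.
\begin{enumerate}[(a)]
\item If $p\le2$, then $P$ is the minimum of two copulas in $\CC(P,Q)$. If $q\le2$, then $Q$ is the maximum of two copulas in $\CC(P,Q)$. In particular, $(P,Q)$ avoids sure loss if $\min\{p,q\}\le2$.
\item If $1/p+1/q\ge1$, then $(P,Q)$ is coherent.
\end{enumerate}
If $(P,Q)$ is an ASM imprecise copula, then the copulas in (a) can be chosen to be permutation copulas, and in (b) the bounds are the envelopes of the permutation copulas in $\CC(P,Q)$.
\end{theorem}

\begin{proof}
Let $p\le2$. After a transposition, $L_n=K_1\cup K_2$, where $K_1$ and $K_2$ are $P$-chains that contain $0$ and $n$. Each gap of one of these sets is contained in the other, so it is a $P$-chain. By Theorem \ref{thm:gluing} there are $C_1,C_2\in\CC(P,Q)$ with $C_k[x]=P[x]$ for $x\in K_k$. Therefore $P=\min\{C_1,C_2\}$. The claim for $q\le2$ follows by a flip.

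If $1/p+1/q\ge1$, then $p=1$, or $q=1$, or $p=q=2$. Theorem \ref{thm:copula} covers the first two cases and (a) covers the third. Every copula used is one of the bounds or comes from Theorem \ref{thm:gluing}, which gives the last statement.
\end{proof}

Combining the theorem with Proposition \ref{prop:two}, we see that half of the hypothesis of \cite[Thm. 4.1]{KPS} is enough.

\begin{corollary}\label{cor:dense}
Let $(P,Q)$ be an ASM imprecise copula. Suppose that each of $A(P)$ and $A(Q)$ has all its rows dense or all its columns dense. Then $P$ and $Q$ are the envelopes of a set of at most four permutation copulas. In particular, $(P,Q)$ is coherent.
\end{corollary}

Theorem \ref{thm:gluing} also applies to some bounds of larger width.

\begin{corollary}\label{cor:tworows}
Let $(P,Q)$ be a discrete imprecise copula. If the negative entries of $A(P)$, or those of $A(Q)$, are contained in two rows or in two columns, then $(P,Q)$ avoids sure loss.
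\end{corollary}

\begin{proof}
By symmetry, let the negative entries of $A(P)$ lie in rows $i<i'$. Then the set $\{0,n\}\cup\{i,\ldots,i'-1\}$ and its gaps are $P$-chains, so Theorem \ref{thm:gluing} applies.
\end{proof}

\section{Extensions of arbitrary ASM imprecise copulas to the full domain}\label{sec:ext}

On a cell we use local coordinates $(s,t)\in[0,1]^2$. Let $F_{00},F_{01},F_{10},F_{11}$ be the values of a discrete quasi-copula $F$ at its vertices, and let $\mu$ be its volume. To \emph{fill} the cell with a copula $H$ on $[0,1]^2$ is to extend $F$ to the cell by
\[
F_{00}+(F_{10}-F_{00})s+(F_{01}-F_{00})t+\mu H(s,t).
\]
This function is affine on each side of the cell. Its difference quotients in $s$ lie between $F_{10}-F_{00}$ and $F_{11}-F_{01}$, and similarly in $t$. So filling all cells, in any way, produces a full-domain quasi-copula, which is a copula if $F$ is one.

Following \cite[\S5]{KPS}, the extension $F^{MW}$ fills the cells of positive volume with $M$ and those of negative volume with $W$, and $F^{WM}$ does the reverse. The pair $(P^{MW},Q^{WM})$ need not be ordered, as the case $P=Q=M$ shows. The next definition corrects this.

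\begin{definition}
Let $(P,Q)$ be an ASM imprecise copula. A cell is \emph{rigid} if $P=Q$ at its four vertices and its volume is nonzero. We define $\hP$ and $\hQ$ by filling the rigid cells with the product copula $\Pi(s,t)=st$, and by putting $\hP=P^{MW}$ and $\hQ=Q^{WM}$ on all other cells.
\end{definition}

The flip exchanges $M$ with $W$ and fixes $\Pi$. Hence the pair assigned to $(Q^\sigma,P^\sigma)$ is $(\hQ^\sigma,\hP^\sigma)$.

For ASMs, the two extensions of \cite{KPS} are extremal Lipschitz extensions, given by formulas of McShane's type \cite{McShane}.

\begin{lemma}\label{lem:extremal}
Let $F$ be an ASM quasi-copula. On every cell,
\begin{align}
F^{MW}&=\min\{F_{00}+s+t,\ F_{01}+s,\ F_{10}+t,\ F_{11}\},\label{eq:MW}\\
F^{WM}&=\max\{F_{00},\ F_{01}+t-1,\ F_{10}+s-1,\ F_{11}+s+t-2\}.\label{eq:WM}
\end{align}
Moreover, for each $z\in[0,n]^2$ there are $z',z''\in L_n^2$ such that every full-domain quasi-copula $G$ satisfies
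\[
G(z')\le F(z')\ \Rightarrow\ G(z)\le F^{MW}(z),\qquad
G(z'')\ge F(z'')\ \Rightarrow\ G(z)\ge F^{WM}(z).
\]
\end{lemma}

\begin{proof}
Subtract $F_{00}$. If $\mu=0$, then both extensions and both right-hand sides equal the same one of the functions $0$, $s$, $t$, $s+t$. If $\mu=1$, then $(F_{01},F_{10},F_{11})=(0,0,1)$; both sides of \eqref{eq:MW} equal $\min\{s,t\}$, and both sides of \eqref{eq:WM} equal $\max\{0,s+t-1\}$. If $\mu=-1$, then $(F_{01},F_{10},F_{11})=(1,1,1)$, and we get $\min\{s+t,1\}$ and $\max\{s,t\}$, respectively.

Let $z'$ and $z''$ be vertices whose terms attain the minimum in \eqref{eq:MW} and the maximum in \eqref{eq:WM} at $z$. The two implications then follow from (Q2) for $G$.
\end{proof}

\begin{lemma}\label{lem:cells}
Let $(P,Q)$ be an ASM imprecise copula.
\begin{enumerate}[(a)]
\item A rigid cell has volume $1$, and the other entries of $A(P)$ in its row and column are zero.
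\item $\hQ=\max\{\hP,Q^{WM}\}$.
\item Every $C\in\CC(P,Q)$ extends to a full-domain copula between $\hP$ and $\hQ$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $P\le P_M\le Q$, no vertex of a rigid cell $R_{ij}$ is a main corner of a rectangle of negative $P$-volume. So $R_{ij}$ has volume $1$. If row $i$ has a nonzero entry to the right of column $j$, the nearest one is $-1$, say in column $k$. Then $[i-1,i]\times[j,k]$ has volume $-1$ and main corner $(i-1,j)$, a contradiction. An entry to the left is excluded in the same way by the vertex $(i,j-1)$. The claim for column $j$ follows by transposition.

(b), (c) On a rigid cell, $\hP=\hQ\ge Q^{WM}$ because $\Pi\ge W$. There $C=P$ at the vertices, and we fill the cell for $C$ with $\Pi$.

Now fix a cell that is not rigid. For a discrete quasi-copula $F$, let $\alpha_F\le\beta_F$ be the two numbers $F_{00}+F_{11}$ and $F_{01}+F_{10}$ in increasing order. Both are increasing functions of the vertex values. A filling with a convex combination of $M$ and $W$ is affine on each of the four triangles cut out by the diagonals. Two such fillings can therefore be compared at the vertices and the center. The value at the center is $(F_{00}+F_{11})/2$ for $M$ and $(F_{01}+F_{10})/2$ for $W$. So it can be any number in $[\alpha_F/2,\beta_F/2]$, it equals $\beta_F/2$ for $F^{MW}$, and it equals $\alpha_F/2$ for $F^{WM}$.

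We claim that $\beta_P\le\alpha_Q$. If $P=Q$ at all four vertices, then the cell has volume zero and equality holds. Otherwise, since the values are integers and cell volumes lie in $\{-1,0,1\}$,
\[
2\beta_P\le\alpha_P+\beta_P+1\le\alpha_Q+\beta_Q\le2\alpha_Q+1,
\]
and the claim follows by integrality. Hence $\hP\le\hQ=Q^{WM}$ on the cell, which proves (b).

Finally, $\beta_P\le\beta_C$ and $\alpha_C\le\alpha_Q$. So $\gamma=\max\{\alpha_C,\beta_P\}$ lies in both $[\alpha_C,\beta_C]$ and $[\beta_P,\alpha_Q]$. The filling for $C$ with value $\gamma/2$ at the center lies between $\hP$ and $\hQ$, which proves (c).
\end{proof}

We next compute the main defect transformation of $\hP$. The main defect of $P^{MW}$ was described for dense ASMs in \cite[Thm. 6.2]{KPS}. The reduction to grid points in our proof adapts the argument of \cite[Prop. 5.7]{KPS}.

\begin{proposition}\label{prop:defect}
For every ASM imprecise copula $(P,Q)$ we have $(\hP)_M=\max\{\hP,(P_M)^{WM}\}$.
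\end{proposition}

\begin{proof}
The function $(\hP)_M$ is a quasi-copula, it dominates $\hP$, and it dominates $P_M$ on $L_n^2$. By Lemma \ref{lem:extremal} it also dominates $(P_M)^{WM}$.

For the reverse inequality fix $(x,y)$ and put $\varphi(u,v)=\hP(x,v)+\hP(u,y)-\hP(u,v)$. We show that $\varphi(u,\cdot)$ is monotone on each interval $[j-1,j]$. If column $j$ contains a rigid cell, then by Lemma \ref{lem:cells}(a) both $\hP[x]$ and $\hP[u]$ are affine on this interval. Otherwise, by \eqref{eq:MW}, each of them has slope $1$ up to some point of the interval and slope $0$ after it. Their difference is then affine between these two points and constant on either side, so it is monotone. In the same way, $\varphi(\cdot,v)$ is monotone on each interval $[i-1,i]$.

Take a point $(u,v)$ at which the maximum in \eqref{eq:defects} defining $(\hP)_M(x,y)$ is attained. By monotonicity we can move first $v$ and then $u$, without crossing $y$ or $x$ and without decreasing $\varphi$, until $v\in L_n\cup\{y\}$ and $u\in L_n\cup\{x\}$. If $u=x$ or $v=y$, then $\varphi(u,v)=\hP(x,y)$.

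Otherwise $(u,v)\in L_n^2$ and $(u-x)(v-y)>0$. On a cell containing $(x,y)$ consider
\[
\psi(x',y')=\hP(x',v)+\hP(u,y')-P(u,v).
\]
All points of this cell satisfy $(u-x')(v-y')\ge0$, so $\psi\le P_M$ at its vertices. Also, $\psi$ is affine with slopes in $\{0,1\}$, so it is obtained from its vertex values by the right-hand side of \eqref{eq:WM}. That expression is increasing in the vertex values. Hence $\varphi(u,v)=\psi(x,y)\le(P_M)^{WM}(x,y)$.
\end{proof}

\begin{theorem}\label{thm:extension}
Let $(P,Q)$ be an ASM imprecise copula. Then $(\hP,\hQ)$ is a full-domain imprecise copula that extends $(P,Q)$. It is self-dual, avoids sure loss, or is coherent if and only if $(P,Q)$ has the same property.
\end{theorem}

\begin{proof}
From $P_M\le Q$, formula \eqref{eq:WM}, Proposition \ref{prop:defect} and Lemma \ref{lem:cells}(b) we get
\[
(\hP)_M=\max\{\hP,(P_M)^{WM}\}\le\max\{\hP,Q^{WM}\}=\hQ.
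\]
On $L_n^2$ the two sides are $P_M$ and $Q$, so equality holds if and only if $P_M=Q$. By a flip, $\hP\le(\hQ)_O$, with equality if and only if $P=Q_O$. Thus $(\hP,\hQ)$ is an imprecise copula, and the claim on self-duality follows.

By Lemma \ref{lem:cells}(c), restriction to $L_n^2$ maps $\CC(\hP,\hQ)$ onto $\CC(P,Q)$. This proves the claim on sure loss, and shows that $(P,Q)$ is coherent if $(\hP,\hQ)$ is.

Conversely, let $(P,Q)$ be coherent and $z\in[0,n]^2$. If $z$ lies in a rigid cell, then every copula in $\CC(\hP,\hQ)$ agrees with both bounds at $z$. Otherwise take the point $z'$ given by Lemma \ref{lem:extremal} for $F=P$. As $\CC(P,Q)$ is compact, it contains a copula $C$ with $C(z')=P(z')$. An extension $\widetilde C\in\CC(\hP,\hQ)$ of $C$ satisfies
\[
\hP(z)\le\widetilde C(z)\le P^{MW}(z)=\hP(z).
\]
So the lower bound is attained at $z$, and a flip gives the same for the upper bound.
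\end{proof}

For $1\le k\le n$, let $F_n^k$ be the dense ASM of Brualdi and Schroeder \cite{BS} whose nonzero entries fill the tilted rectangle with corners $(1,k)$, $(k,1)$, $(n,n-k+1)$ and $(n-k+1,n)$. For $n\ge4$ and $3\le k\le n-1$, the matrices $F_n^k$ and $F_n^{k-1}$ form a self-dual imprecise copula \cite[Thm. 4.8 and Cor. 4.9]{KP}. The self-duality in the last statement below is \cite[Thm. 6.4]{KPS}.

\begin{corollary}
If $(P,Q)$ is an ASM imprecise copula with $1/w(P)+1/w(Q)\ge1$, then $(\hP,\hQ)$ is coherent. In particular, if $A(P)=F_n^k$ and $A(Q)=F_n^{k-1}$ with $n\ge4$ and $3\le k\le n-1$, then $(P^{MW},Q^{WM})$ is coherent and self-dual.
\end{corollary}

\begin{proof}
Combine Theorems \ref{thm:main} and \ref{thm:extension}. In the special case both widths are at most two by Proposition \ref{prop:two}. Every entry $1$ of $F_n^k$ shares a row or a column with an entry $-1$, so there are no rigid cells by Lemma \ref{lem:cells}(a).
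\end{proof}

\section{The conditions on the widths cannot be weakened}\label{sec:sharp}

In this section and the next, for $C\in\CC(P,Q)$ we write $h=C-P$. Thus $0\le h\le Q-P$ and $V_C=V_P+V_h$. In particular,
\begin{equation}\label{eq:h}
V_P(R)-h(z_3)-h(z_4)\le V_C(R)\le V_P(R)+h(z_1)+h(z_2)
\end{equation}
for a rectangle $R$ with main corners $z_1,z_2$ and opposite corners $z_3,z_4$. We will compare the volume of a rectangle with that of some cells inside it. The idea of testing rectangles with holes comes from \cite[\S5]{OS} and \cite[\S7]{KPS}.

\begin{proposition}\label{prop:six}
There is an ASM imprecise copula $(P,Q)$ of order $6$ with $w(P)=3$ and $w(Q)=2$ that is not coherent.
\end{proposition}

\begin{proof}
Let
\[
A(P)=\begin{pmatrix}
0&0&0&1&0&0\\
0&1&0&-1&1&0\\
0&0&1&0&0&0\\
1&-1&0&0&0&1\\
0&1&0&0&0&0\\
0&0&0&1&0&0
\end{pmatrix},\qquad
A(Q)=\begin{pmatrix}
0&1&0&0&0&0\\
1&-1&0&1&0&0\\
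0&0&1&0&0&0\\
0&1&0&0&0&0\\
0&0&0&0&1&0\\
0&0&0&0&0&1
\end{pmatrix}.
\]
Then $Q=P$ at $(1,1)$ and at the four vertices of $R_{33}$, and $Q=M$ at all other points. A rectangle with a main corner at a vertex of $R_{33}$ contains no negative entry of $A(P)$. If a rectangle with main corner $(1,1)$ contains a negative entry, then it contains $R_{22}$, and if it contains both, then it also contains $R_{33}$. So $P_M=P$ at these five points, and $P_M\le Q$.

The rectangles of negative $Q$-volume are $[1,2]^2$, $[1,2]\times[1,3]$ and $[1,3]\times[1,2]$. They have volume $-1$, and $Q-P=1$ at their opposite corners. So $P\le Q_O$, and $(P,Q)$ is an imprecise copula.

Since $V_P([1,4]^2)=0$ and $h(1,1)=0$, every $C\in\CC(P,Q)$ satisfies
\[
1=V_C(R_{33})\le V_C([1,4]^2)\le h(4,4).
\]
Hence $(P,Q)$ is not coherent. The sets $\{1\}$, $\{2,3,5\}$ and $\{4\}$ are $P$-chains, so $w(P)\le3$. Proposition \ref{prop:two} gives $w(Q)\le2$. By Theorem \ref{thm:main}(b), neither width can be smaller.
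\end{proof}

\begin{proposition}\label{prop:eleven}
There is an ASM imprecise copula $(P,Q)$ of order $11$ with $w(P)=w(Q)=3$ that does not avoid sure loss.
\end{proposition}

\begin{proof}
Let $Q=P_M$, where
\[
A(P)=\begin{pmatrix}
0&0&0&0&1&0&0&0&0&0&0\\
0&0&1&0&-1&0&1&0&0&0&0\\
0&0&0&1&0&0&0&0&0&0&0\\
0&1&-1&0&1&0&0&0&0&0&0\\
0&0&0&0&0&0&0&0&1&0&0\\
1&0&0&0&-1&1&-1&0&0&0&1\\
0&0&1&0&0&0&0&0&0&0&0\\
0&0&0&0&0&0&1&0&-1&1&0\\
0&0&0&0&0&0&0&1&0&0&0\\
0&0&0&0&1&0&-1&0&1&0&0\\
0&0&0&0&0&0&1&0&0&0&0
\end{pmatrix}.
\]
By Proposition \ref{prop:known}(c), $(P,Q)$ is an ASM imprecise copula. The sets $T_i(P)$ in the table below show that $\{1,4,5\}$, $\{2,3,8,9\}$ and $\{6,7,10\}$ are $P$-chains.

Put $d=Q-P$. The matrix is invariant under a half-turn, so $d(i,j)=d(11-i,11-j)$. To compute $d(i,\cdot)$ from \eqref{eq:defects}, it suffices to let $u$ be a member of one of the other two chains that is nearest to $i$ on its side. Indeed, passing to a farther member of a chain adds a rectangle of nonnegative volume. For $i\le5$ this leaves $u\in\{2,6\}$ if $i=1$, $u\in\{1,4,6\}$ if $i=2,3$, and $u\in\{3,6,8\}$ if $i=4,5$. All negative volumes that occur equal $-1$, and the result is as follows.
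\[
\begin{array}{c|l|l|l}
i&T_i(P)&\{j: d(i,j)=1\}&T_i(Q)\\ \hline
1&5&3,4&3\\
2&3,7&2,5,6&2,5\\
3&3,4,7&2,5,6&2,4,5\\
4&2,4,5,7&1,2,3,4,6&1,2,4,6\\
5&2,4,5,7,9&1,2,3,4,6,7,8&1,2,4,6,7\\
6&1,2,4,6,9,11&3,4,5,7,8,9,10&1,2,3,4,7,9\\
7&1,2,3,4,6,9,11&5,7,8,9,10&1,\ldots,5,7,9\\
8&1,2,3,4,6,7,10,11&5,6,9&1,\ldots,6,9,11\\
9&1,2,3,4,6,7,8,10,11&5,6,9&1,\ldots,6,8,9,11\\
10&1,\ldots,6,8,\ldots,11&7,8&1,\ldots,8,10,11
\end{array}
\]
The last column shows that $\{1,6,7\}$, $\{2,3,8,9\}$ and $\{4,5,10\}$ are $Q$-chains. So both widths are at most three.

Suppose that $C\in\CC(P,Q)$. By the table, $h$ vanishes at $(1,2)$, $(2,4)$, $(3,3)$, $(5,5)$ and $(6,6)$. The rectangle $R=[1,6]\times[2,5]$ has $P$-volume zero and contains $R_{34}$, so \eqref{eq:h} gives
\[
1\le V_C(R_{34})\le V_C(R)\le h(6,5).
\]
The half-turn gives $h(5,6)\ge1$. Then $V_C(R_{66})=1-h(5,6)-h(6,5)<0$, a contradiction. So $\CC(P,Q)=\emptyset$, and both widths equal three by Theorem \ref{thm:main}(a).
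\end{proof}

\begin{theorem}\label{thm:sharp}
Let $p$ and $q$ be positive integers, and consider the ASM imprecise copulas $(P,Q)$ of all orders with $w(P)=p$ and $w(Q)=q$.
\begin{enumerate}[(a)]
\item All of them avoid sure loss if and only if $\min\{p,q\}\le2$.
\item All of them are coherent if and only if $1/p+1/q\ge1$.
\end{enumerate}
\end{theorem}

\begin{proof}
The conditions are sufficient by Theorem \ref{thm:main}. For necessity we use direct sums, and we identify quasi-copulas with their matrices.

In a direct sum of ASMs, consider a rectangle that is not contained in one diagonal block. Its intersection with each diagonal block is empty or has a side on the boundary of that block, so its volume is nonnegative. Hence the defects can be computed block by block, and a direct sum of imprecise copulas is an imprecise copula. For the same reason, the row width of a direct sum is the largest row width of a summand, and likewise for the column width.

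Let $1/p+1/q<1$. Then $p,q\ge2$, and after a flip we may assume that $p\ge3$. Let $(A,B)$ be the pair of Proposition \ref{prop:six} if $q=2$, and that of Proposition \ref{prop:eleven} if $q\ge3$. Take $G_p$ and $G_q$ from Example \ref{ex:G}. Let $I$ be the identity matrix of order $3(p-1)$ and $J$ the antidiagonal permutation matrix of order $3(q-1)$. These correspond to $M$ and $W$, so $(G_p,I)$ and $(J,G_q)$ are imprecise copulas by Proposition \ref{prop:known}. Thus
\[
(A\oplus G_p\oplus J,\ B\oplus I\oplus G_q)
\]
is an ASM imprecise copula. Its widths are $\max\{w(A),p\}=p$ and $\max\{w(B),q\}=q$. Any copula between its bounds restricts on the first block to a copula between $A$ and $B$. So the pair is not coherent, and it does not avoid sure loss if $q\ge3$.
\end{proof}

\section{Sure loss in order nine and the absence of permutation matrices}\label{sec:questions}

We turn to the two questions of \cite{KPS}. The first result improves on \cite[Prop. 7.2]{KPS}, which requires $n\ge17$ and starts from a matrix with seven negative entries.

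\begin{proposition}\label{prop:nine}
For every $n\ge9$ there is an ASM imprecise copula $(P,Q)$ of order $n$ that does not avoid sure loss and for which $A(P)$ has exactly three negative entries. There is also a self-dual ASM imprecise copula of order $n$ that does not avoid sure loss.
\end{proposition}

\begin{proof}
For $n=9$ let $Q=P_M$, where
\[
A(P)=\begin{pmatrix}
0&0&0&0&1&0&0&0&0\\
0&0&0&0&0&0&1&0&0\\
0&0&1&0&0&0&-1&1&0\\
0&0&0&0&0&1&0&0&0\\
1&0&0&0&-1&0&0&0&1\\
0&0&0&1&0&0&0&0&0\\
0&1&-1&0&0&0&1&0&0\\
0&0&1&0&0&0&0&0&0\\
0&0&0&0&1&0&0&0&0
\end{pmatrix}.
\]
All negative entries lie on the antidiagonal, whose nonzero entries alternate in sign. The antidiagonal entries in a rectangle are consecutive, so they add up to at least $-1$. A rectangle with main corner $(2,2)$ that contains a negative entry also contains the entry $1$ in $R_{33}$. Hence $Q(2,2)=P(2,2)$, and likewise $Q(7,7)=P(7,7)$. A rectangle with a main corner on the line $x+y=9$ contains no antidiagonal cell, so $Q=P$ on this line.

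Suppose that $C\in\CC(P,Q)$. The opposite corners of $R_{46}$ and $R_{64}$ lie on the line $x+y=9$. So \eqref{eq:h} gives the contradiction
\[
2\le V_C(R_{46})+V_C(R_{64})\le V_C([2,7]^2)\le V_P([2,7]^2)=1.
\]
For $n>9$, add an identity block to both matrices.

For the second claim we use the iteration of \cite[Prop. 10]{OS}, as in \cite{KPS}. Alternately replace $P$ by $Q_O$ and $Q$ by $P_M$. By Proposition \ref{prop:known} this produces a nested sequence of ASM imprecise copulas. There are finitely many of order $n$, so the sequence becomes constant. The final pair is self-dual and contains no copula.
\end{proof}

By Corollary \ref{cor:tworows}, three is the least possible number of negative entries. Our last result shows that the permutation copulas provided by Theorem \ref{thm:main} may be missing in general.

\begin{proposition}\label{prop:noperm}
There is an ASM imprecise copula of order $11$ that avoids sure loss but contains no permutation copula.
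\end{proposition}

\begin{proof}
Let $Q=P_M$ and $d=Q-P$, where
\[
A(P)=\begin{pmatrix}
0&0&0&0&0&1&0&0&0&0&0\\
0&0&0&0&0&0&0&0&1&0&0\\
0&0&1&0&0&0&0&0&-1&1&0\\
0&0&0&0&0&0&0&1&0&0&0\\
0&0&0&0&1&0&0&0&0&0&0\\
1&0&0&0&0&-1&0&0&0&0&1\\
0&0&0&0&0&0&1&0&0&0&0\\
0&0&0&1&0&0&0&0&0&0&0\\
0&1&-1&0&0&0&0&0&1&0&0\\
0&0&1&0&0&0&0&0&0&0&0\\
0&0&0&0&0&1&0&0&0&0&0
\end{pmatrix}.
\]
This matrix is invariant under transposition and under a half-turn. As in the previous proof, $d\le1$ everywhere, $d(2,2)=0$, and $d=0$ on the line $x+y=11$.

We first construct a copula by averaging moves that each remove one entry $-1$. Such moves go back to Lascoux; see \cite{Aval}. Consider the sets of grid points
\begin{gather*}
Y_1=\{(2,y):3\le y\le8\},\qquad Y_3=\{(x,2):3\le x\le8\},\\
Y_2=\{(x,y):x,y\ge1,\ \max\{x,y\}=5\},
\end{gather*}
and their images under $(x,y)\mapsto(11-x,11-y)$. Let $g$ be half the sum of the six indicator functions. Each point of $Y_1$, $Y_2$ or $Y_3$ spans a rectangle of $P$-volume $-1$ with $(3,9)$, $(6,6)$ or $(9,3)$, respectively. No point lies in more than two of the six sets. Hence $0\le g\le d$.

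The indicator functions of $Y_1,Y_2,Y_3$ have the following nonzero volumes on cells $R_{ij}$.
\[
\begin{array}{c|l|l}
&\text{volume } 1&\text{volume } -1\\ \hline
Y_1&(3,9),\ (2,3)&(2,9),\ (3,3)\\
Y_2&(6,6),\ (1,5),\ (5,1)&(1,6),\ (6,1),\ (5,5)\\
Y_3&(9,3),\ (3,2)&(9,2),\ (3,3)
\end{array}
\]
For the other three sets, replace $(i,j)$ by $(12-i,12-j)$. Altogether, the volume $1$ occurs twice at each negative entry of $A(P)$. The volume $-1$ occurs only at entries $1$ of $A(P)$, and at most twice at each of them. Therefore $P+g\in\CC(P,Q)$.

Now suppose that $C\in\CC(P,Q)$ is a permutation copula, so that $h$ takes only the values $0$ and $1$. Each of the three negative cells has a main corner at which $h=1$. After a half-turn if necessary, $h=1$ at two of the points $(2,8)$, $(5,5)$, $(8,2)$. However, $h(2,2)=h(3,8)=h(5,6)=h(8,3)=0$, and so
\begin{align*}
0&\le V_C([2,3]\times[5,8])+V_C([3,5]\times[5,6])=h(2,5)-h(3,6)-h(2,8)-h(5,5),\\
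0&\le V_C([2,3]\times[2,8])+V_C([3,8]\times[2,3])=1-h(3,3)-h(2,8)-h(8,2).
\end{align*}
Thus $h(2,8)+h(5,5)\le1$ and $h(2,8)+h(8,2)\le1$. By transposition, $h(8,2)+h(5,5)\le1$ as well. This is a contradiction.
\end{proof}

\section{Conclusion}

We have determined exactly which pairs of widths force a discrete imprecise copula to avoid sure loss or to be coherent. The coherence of dense ASM imprecise copulas is explained by the fact that their bounds have width at most two. For passing from ASM imprecise copulas to the full domain, no condition on the widths or on denseness is needed.

Several problems remain. Our conditions are not necessary for an individual pair: Corollary \ref{cor:tworows}, for instance, does not refer to the widths. We do not know whether an ASM imprecise copula of order less than $9$ can fail to avoid sure loss. Proposition \ref{prop:noperm} leaves open whether every \emph{coherent} ASM imprecise copula contains a permutation copula. Finally, the proof of Theorem \ref{thm:extension} uses integrality, and it would be interesting to have an extension with the same properties for bounds that are not of minimal range.

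\end{document}
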